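\documentclass[11pt,a4paper]{article}

\title{On the smallest bias attainable for the mean absolute deviation of a strongly mixing time series}
\author{Claude}
\date{Autonomous unpublished manuscript}

\usepackage{amsmath,amssymb,amsthm,natbib}

\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}[proposition]{Lemma}
\newtheorem{corollary}[proposition]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[proposition]{Remark}
\numberwithin{equation}{section}

\newcommand{\diff}{\mathrm{d}}
\newcommand{\ii}{\mathrm{i}}
\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\XX}{\mathcal{X}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\cov}{\operatorname{cov}}
\newcommand{\var}{\operatorname{var}}
\newcommand{\sign}{\operatorname{sign}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
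\newcommand{\eps}{\varepsilon}
\newcommand{\abs}[1]{\lvert{#1}\rvert}
\newcommand{\norm}[1]{\lVert{#1}\rVert}
\newcommand{\floor}[1]{\lfloor{#1}\rfloor}

\begin{document}

\maketitle

\begin{abstract}
An atom at the mean can give the sample mean absolute deviation a bias of order $n^{-1/2}$. For independent observations in a fixed bounded interval, other estimators bring the worst-case bias down to order $n^{-1}$. Serial dependence can rule this out, however large a variance is tolerated. Consider the stationary series with a given bound on a moment of order $r>2$ and with strong mixing coefficients at most $c_0k^{-\gamma}$, where $\gamma>r/(r-2)$. Over this class, the smallest worst-case bias among all estimators is asymptotic to $(\beta/2)\sqrt{\pi/(\gamma\log n)}$ times that of the sample mean absolute deviation, where $\beta=0.2801\ldots$ is Bernstein's constant. For uniformly bounded series with mixing coefficients at most $c_0\exp(-\gamma k^\rho)$, where $\gamma>0$ and $0<\rho<1$, the smallest worst-case bias has exact order $n^{-(1+\rho)/2}$.
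\par\medskip
\noindent\emph{Key words:} Bernstein's constant; bias reduction; dispersion; minimax lower bound; strong mixing.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Let $X_1,\ldots,X_n$ be a stretch of a strictly stationary time series with mean $\mu$, and let $\bar X_n$ be its average. The mean absolute deviation about the mean and its sample analogue are
\[
  \theta=\E\abs{X_0-\mu},\qquad \hat\theta_n=\frac1n\sum_{i=1}^n\abs{X_i-\bar X_n}.
\]
Write $p=\Pr[X_0=\mu]$ and $\sigma^2=\sum_{k\in\ZZ}\cov(X_0,X_k)$. Under the strong mixing condition of \citet{dmr}, \citet[Proposition~3.1]{segers} shows that $\sqrt n(\hat\theta_n-\theta)$ converges weakly to the sum of a centered normal variable and $p\abs Y$, where $Y\sim N(0,\sigma^2)$. He points out that an atom at the mean thus moves the limit off center. The second moments of $\sqrt n(\hat\theta_n-\theta)$ being bounded, it follows that
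\begin{equation}
\label{eq:plugin}
  \sqrt n\,\bigl(\E[\hat\theta_n]-\theta\bigr)\to\sqrt{2/\pi}\;p\,\sigma,\qquad n\to\infty.
\end{equation}
How much of this bias can be removed by using another estimator?

The bias is caused by a kink in the functional $\theta$, and much is known about kinks under independent sampling. They exclude locally asymptotically unbiased estimators \citep{hp}. Where no unbiased estimator exists, a small bias tends to force a large variance \citep{ds,lb}; general inequalities of this kind are given by \citet{dsh}. Estimators based on polynomial approximation of the absolute value go back to \citet{lns} and \citet{cl}. The latter obtain an exact minimax risk in terms of the constant of \citet{bernstein},
\[
  \beta=\lim_{m\to\infty}m\,\min_{\deg Q\le m}\,\max_{\abs x\le1}\bigl\lvert\abs x-Q(x)\bigr\rvert=0.2801\ldots
\]
For the link between bias correction and approximation theory, see also \citet{jhw}.

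If the variance is left free, most of the bias can be removed. For independent observations in $[-1,1]$, the standard argument runs as follows. The product $\prod_{j=2}^{k+1}(X_1-X_j)$ is unbiased for $\E[(X_1-\mu)^k]$. Approximating $\abs x$ on $[-2,2]$ by a polynomial of degree $n-1$ therefore gives an estimator with bias $O(1/n)$. Conversely, the law with masses $(1-t)/4$, $1/2$ and $(1+t)/4$ at $-1$, $0$ and $1$ has
\begin{equation}
\label{eq:iid}
  \theta=(2+\abs t-t^2)/4,\qquad -1\le t\le1,
\end{equation}
whereas the expectation of an estimator is a polynomial in $t$ of degree at most $n$. The order $1/n$ is thus optimal.

Under serial dependence, the products above are no longer unbiased. We know of no earlier result that determines the smallest bias for $\theta$ in that setting. To state ours, let $\alpha_k$ be the supremum of $\abs{\cov(\ind_A,\ind_{A'})}$ over $A\in\sigma(X_i:i\le0)$ and $A'\in\sigma(X_i:i\ge k)$. Fix $r\in(2,\infty]$ and a positive, nonincreasing sequence $(a_k)_{k\ge1}$ with
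\begin{equation}
\label{eq:summable}
  \sum_{k\ge1}a_k^{1-2/r}<\infty.
\end{equation}
Let $\PP$ be the set of laws of stationary series such that $\norm{X_0}_r\le1$ and $\alpha_k\le a_k$ for all $k\ge1$. Each of them satisfies the condition of \citet{dmr}, and hence \eqref{eq:plugin}. For a Borel function $T_n$ of $X_1,\ldots,X_n$, put
\[
  B(T_n)=\sup_{P\in\PP}\bigl\lvert\E_P[T_n]-\theta(P)\bigr\rvert,\qquad
  B_n=\inf_{T_n}B(T_n),\qquad
  \kappa=\sup_{P\in\PP}p(P)\,\sigma(P),
\]
with $B(T_n)=\infty$ if some expectation does not exist. We have $0<\kappa<\infty$. Nothing is assumed about the variance of $T_n$.

We prove in Section~\ref{sec:lower} that, whenever $\log(1/a_k)=o(k)$,
\[
  B_n\ge\frac{\beta\kappa+o(1)}{\sqrt{2n\log(1/a_{4n})}}.
\]
The reason is that, with probability of order $a_{4n}$, the whole sample may come from an arbitrary stationary source. A bound on the bias then acts as a bound on the size of the estimator. In Section~\ref{sec:upper}, the inequality is found to be an asymptotic equality for every rate $a_k=c_0k^{-\gamma}$ allowed by \eqref{eq:summable}. For such rates, the worst-case bias of $\hat\theta_n$ can be reduced by an explicit factor of order $\sqrt{\log n}$ and by no more. For bounded series and stretched exponential rates, the lower bound is attained up to a constant.

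\section{Asymptotic lower bound}
\label{sec:lower}

Condition \eqref{eq:summable} is in force throughout, and $C$ denotes constants that do not depend on $n$. We use two classical facts. First, by another theorem of Bernstein \citep[see][]{lubinsky},
\begin{equation}
\label{eq:beta}
  \beta=\inf_H\,\sup_{x\in\RR}\bigl\lvert\abs x-H(x)\bigr\rvert,
\end{equation}
where $H$ ranges over the entire functions of exponential type at most one. Second, if $U$ and $V$ are complex-valued functions of $(X_i)_{i\le0}$ and $(X_i)_{i\ge k}$, respectively, then
\begin{equation}
\label{eq:cov}
  \bigl\lvert\E[UV]-\E[U]\,\E[V]\bigr\rvert\le C\alpha_k^{1-2/s}\norm U_s\norm V_s,\qquad 2<s\le\infty,
\end{equation}
with an absolute constant $C$ \citep{davydov}.

\begin{lemma}
\label{lem:kappa}
(i) The value of $\kappa$ is unchanged if the supremum is restricted to series that take finitely many values and satisfy $\norm{X_0}_r<1$.

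(ii) As $\delta\downarrow0$, we have $\sup_{\PP}\sigma\,\Pr[\abs{X_0-\mu}\le\delta]\to\kappa$.
\end{lemma}

\begin{proof}
Let the law of $(X_i)$ be in $\PP$ and let $X_i'=g(X_i)$, with $\norm{X_0'}_r\le1$. The law of $(X_i')$ is in $\PP$ too. The autocovariances of the two series differ by at most $C\norm{X_0'-X_0}_2$ and, at lag $k\ge1$, by at most $Ca_k^{1-2/r}$. By H\"older's inequality and \eqref{eq:summable}, the two values of $\sigma$ are therefore close, uniformly over $\PP$, as soon as $\norm{X_0'-X_0}_1$ is small.

For (i), let $X_0'$ be $1-\delta$ times the conditional expectation of $X_0$ given its cell in a fine, finite partition of $\RR$, one cell being $\{\mu\}$. Then $X_0'$ equals its mean with probability at least $p$.

For (ii), put $m_\pm=\E[\abs{X_0-\mu}\,\ind\{\pm(X_0-\mu)>\delta\}]$, so that $\abs{m_+-m_-}\le\delta$. Put $g(x)=\mu$ if $\abs{x-\mu}\le\delta$, and
\[
  g(x)=\mu+(x-\mu)\min(m_+,m_-)/m_\pm\qquad\text{if }\pm(x-\mu)>\delta,
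\]
with $0/0=0$. Then $X_0'$ has mean $\mu$, lies between $\mu$ and $X_0$, and satisfies $\norm{X_0'-X_0}_1\le2\delta$. The first two properties give $\norm{X_0'}_r\le1$; for finite $r$, subtract from $\abs x^r$ its tangent line at $\mu$. Finally, $\Pr[X_0'=\mu]\ge\Pr[\abs{X_0-\mu}\le\delta]$.
\end{proof}

Let $\XX\subset\RR$ be finite. Call a complex measure on $\XX^n$ \emph{consistent} if its margins on the first and on the last $n-1$ coordinates agree. A probability measure on $\XX^n$ is consistent if and only if it is the law of $n$ consecutive terms of a stationary series, which can be taken to be a Markov chain of order $n-1$. The next lemma is where serial dependence replaces a variance constraint.

\begin{lemma}
\label{lem:size}
Let $\XX$ be a finite set containing $0$, with $\XX\subset[-1,1]$ if $r=\infty$. There is a constant $C$ such that the following holds for all large $n$. If $G$ is a consistent probability measure on $\XX^n$ and $\nu$ is a consistent complex measure with $\abs\nu\le wG$, then every estimator $T_n$ satisfies
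\[
  \Bigl\lvert\int T_n\,\diff\nu\Bigr\rvert\le Cw\,\{1+B(T_n)/a_{4n}\}.
\]
\end{lemma}

\begin{proof}
Let $S<\infty$ be the maximum of $\abs{\int T_n\,\diff G}$ over all consistent probability measures on $\XX^n$. The measures $wG+\Re\nu$ and $wG+\Im\nu$ are consistent and nonnegative, with mass at most $2w$. Hence $\abs{\int T_n\,\diff\nu}\le6wS$, and it suffices to bound $S$.

Let $G_1$ attain the maximum. Let $V^{(j)}$, $j\in\ZZ$, be independent copies of a stationary series with $n$-dimensional law $G_1$. Independently, mark each integer with probability $\lambda=a_{4n}/(4n)$. Put $X_i=V_i^{(j)}$ if $j$ is the last mark in $(i-4n,i]$, and $X_i=0$ if there is no such mark. This defines a stationary law $Q$.

The past $(X_i)_{i\le0}$ depends only on the marks and copies with index $j\le0$. Erasing these marks never changes $(X_i)_{i\ge4n}$, and it changes $(X_i)_{i\ge1}$ with probability at most $4n\lambda$. Thus $\alpha_k=0$ for $k\ge4n$ and $\alpha_k\le a_{4n}$ for all $k\ge1$. Moreover, $\Pr[X_0\ne0]\le a_{4n}$. For large $n$, it follows that $Q\in\PP$ and $\theta(Q)\le Ca_{4n}$.

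The sample is affected by the marks in $[2-4n,n]$ only. Let $\pi_0$ be the probability that there is none, and $\pi_1$ the probability that there is exactly one and that it lies in $[1-3n,1]$. With $\pi_2=1-\pi_0-\pi_1$, the law of the sample is
\[
  \pi_0\,\delta_{(0,\ldots,0)}+\pi_1G_1+\pi_2G_2.
\]
Here $G_2$ is a probability measure, and it is consistent because the mixture and its other two components are. We have
\[
  \pi_1=(3n+1)\lambda(1-\lambda)^{5n-2}\sim\tfrac34a_{4n},\qquad \pi_1+\pi_2\le\tfrac54a_{4n},
\]
so that $\pi_1-\pi_2\ge a_{4n}/5$ for large $n$. The zero series belongs to $\PP$, whence $\abs{T_n(0,\ldots,0)}\le B(T_n)$. Also, $\abs{\E_Q[T_n]}\le B(T_n)+Ca_{4n}$. Therefore
\[
  \pi_1S\le2B(T_n)+Ca_{4n}+\pi_2S,
\]
which gives the required bound on $S$.
\end{proof}

Next we move the mean across the atom without leaving $\PP$, along a path that extends to complex parameter values.

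\begin{lemma}
\label{lem:tilt}
Let $P\in\PP$ be the law of a series with values in a finite set $\XX$, with $\norm{X_0}_r<1$ and $p\sigma>0$. Let $0<\eps<1$. There exist $\delta>0$ and consistent complex measures $P_z^{(n)}$ on $\XX^n$, holomorphic in $\abs z<\delta$, with the following properties.
\begin{itemize}
\item[(a)] For real $x$, the $P_x^{(n)}$ are the $n$-dimensional margins of a law $P_x\in\PP$.
\item[(b)] As $x\to0$, we have $\theta(P_x)=\theta(P)+bx+c\abs x+o(\abs x)$, where $b\in\RR$ and $c\ge(1-\eps)p\sigma^2$.
\item[(c)] For large $n$ and all $\abs{x+\ii y}<\delta$, we have $\abs{P_{x+\ii y}^{(n)}}\le\exp\{(1+\eps)n\sigma^2y^2/2\}\,P_x^{(n)}$.
\end{itemize}
\end{lemma}

\begin{proof}
Put $S_j=\sum_{i=1}^j(X_i-\mu)$ and, for $z$ near zero, $\Lambda_j(z)=\log\E_P[e^{zS_j}]$. Choose $j_0$ such that $\abs{\var(S_j)/(j\sigma^2)-1}\le\eps/3$ for $j\ge j_0$.

Let $(I_i)_{i\in\ZZ}$ be independent Bernoulli variables with mean $\eta\in(0,1)$, and cut $\ZZ$ between $i$ and $i+1$ whenever $I_i=1$. The piece containing $0$ has length $j$ with probability $q_j=j\eta^2(1-\eta)^{j-1}$. Given its length, the position of $0$ in it is uniform. Choose $\eta$ and $j_1$ such that $\sum_{j=j_0}^{j_1}q_j\ge1-\eps/3$.

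Given the cuts, fill the pieces independently. A piece of length $j$ receives the $P$-law of $(X_1,\ldots,X_j)$. If $j_0\le j\le j_1$, this law is \emph{tilted}, that is, multiplied by $\exp\{zS_j-\Lambda_j(z)\}$. Take the margin on the sites $1,\ldots,n$ and average over the cuts to obtain $P_z^{(n)}$. This measure is holomorphic in $z$ on a disc that does not depend on $n$. For real $z=x$, the construction defines a stationary law $P_x$. Consistency for complex $z$ follows by analytic continuation.

(a) The one-dimensional margins of $P_0$ and $P$ agree, so that $\norm{X_0}_r\le1$ under $P_x$ for small $x$. Let $A\in\sigma(X_i:i\le0)$ and $A'\in\sigma(X_i:i\ge k)$.

Suppose first that $k\ge2j_1$. By stationarity of $P$, the conditional probabilities of $A$ and $A'$ given the cuts depend only on $(I_i)_{i<j_1}$ and $(I_i)_{i\ge k-j_1}$, respectively. They are thus independent, and $\cov(\ind_A,\ind_{A'})$ is the mean of the conditional covariance. The latter is zero if a cut separates $0$ from $k$. Otherwise, these two sites lie in one piece, which is too long to be tilted. Integrating out the other pieces then shows that the conditional covariance is at most $a_k$ in absolute value. Hence
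\begin{equation}
\label{eq:slack}
  \abs{\cov(\ind_A,\ind_{A'})}\le(1-\eta)^ka_k.
\end{equation}

If $k<2j_1$, modify the process by leaving untilted the pieces containing $0$ or $k$. This changes its law by at most $C\abs x$ in total variation. The two conditional probabilities now depend only on $(I_i)_{i<0}$ and $(I_i)_{i\ge k}$, so the modified process satisfies \eqref{eq:slack}. Thus $\alpha_k\le(1-\eta)^ka_k+C\abs x$ under $P_x$. For small $\delta$, this is at most $a_k$ for each of the finitely many $k$ concerned.

(b) The mean of $P_x$ is $\mu_x=\mu+\sum_{j=j_0}^{j_1}q_j\Lambda_j'(x)/j$. As $\Lambda_j''(0)=\var(S_j)$, its derivative at zero satisfies $\mu_0'\ge(1-\eps)\sigma^2$. In the sum
\[
  \theta(P_x)=\sum_{u\in\XX}P_x[X_0=u]\,\abs{u-\mu_x},
\]
the terms with $u\ne\mu$ are differentiable at $x=0$. The remaining term equals $p\mu_0'\abs x+o(\abs x)$.

(c) Take $\delta$ so small that $\abs{\Lambda_j''(z)}\le(1+\eps/2)j\sigma^2$ for $\abs z<\delta$ and $j_0\le j\le j_1$. The modulus of the tilting factor at $x+\ii y$ equals the factor at $x$ times $\exp\{\Lambda_j(x)-\Re\Lambda_j(x+\ii y)\}$. Since $\Lambda_j'(x)$ is real, Taylor's formula bounds this exponent by $(1+\eps/2)j\sigma^2y^2/2$. The tilted pieces that meet $\{1,\ldots,n\}$ have total length at most $n+2j_1$. Multiply over these pieces, take the margin, and average over the cuts.
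\end{proof}

Bernstein's constant enters through the following lemma. Bounding statistical quantities by the maximum principle is a known device; see for instance \citet{psw}.

\begin{lemma}
\label{lem:kink}
Let $f:\RR\to\RR$ be bounded, with $f(x)=bx+c\abs x+o(\abs x)$ as $x\to0$, where $f(0)=0$ and $c>0$. Let $\tau_n\to\infty$ and $\tau_ny_n\to\infty$. Let $f_n$ be bounded and holomorphic on the strip $\abs{\Im z}\le y_n$, with $\abs{f_n(z)}\le C\abs z\,e^{\tau_ny_n}$ on its boundary. Then
\[
  \liminf_{n\to\infty}\;\tau_n\sup_{x\in\RR}\abs{f_n(x)-f(x)}\ge\beta c.
\]
\end{lemma}

\begin{proof}
Let $\ell$ be the lower limit, assumed finite, and pass to a subsequence along which it is a limit. Put $H_n(z)=\tau_nf_n(z/\tau_n)$. Since $\abs{f(x)}\le C\abs x$, we have $\abs{H_n(x)}\le C(1+\abs x)$ on $\RR$. The function $H_n(z)e^{\ii z}/(z+\ii)$ is bounded on the strip $0\le\Im z\le\tau_ny_n$, and its modulus is at most $C$ on both boundary lines. By the Phragm\'en--Lindel\"of principle, the same bound holds inside. Treating the lower strip likewise, we get
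\[
  \abs{H_n(z)}\le C(1+\abs z)\,e^{\abs{\Im z}},\qquad\abs{\Im z}\le\tau_ny_n.
\]
By Montel's theorem, a subsequence converges to an entire function $H$ of exponential type at most one. On $\RR$, it satisfies $\bigl\lvert H(x)-bx-c\abs x\bigr\rvert\le\ell$. Now apply \eqref{eq:beta}.
\end{proof}

\begin{proposition}
\label{prop:lower}
Let $2<r\le\infty$, and let $(a_k)$ be positive and nonincreasing. If \eqref{eq:summable} holds and $\log(1/a_k)=o(k)$, then
\[
  \liminf_{n\to\infty}\sqrt{2n\log(1/a_{4n})}\;B_n\ge\beta\kappa.
\]
\end{proposition}

\begin{proof}
Put $L_n=\log(1/a_{4n})$. As $(a_k)$ is monotone and summable, $e^{L_n}\ge n$ for large $n$. It suffices to prove the bound for $B(T_n)$, where $(T_n)$ is any sequence of estimators. Since $L_n\to\infty$, we may discard the indices for which $B(T_n)>n^{-1/2}$.

Take $P$, $\eps$ and $\delta$ as in Lemma~\ref{lem:tilt}, adding $0$ to $\XX$ if necessary. Define
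\[
  s=\sigma\sqrt{1+2\eps},\qquad \tau_n=s\sqrt{2nL_n},\qquad y_n=s^{-1}\sqrt{2L_n/n}.
\]
Then $\tau_ny_n=2L_n$ and $y_n\to0$, while $y_n\ge n^{-1/2}$ for large $n$. For large $n$, the periodic function $\zeta(z)=(\delta/2)\sin(2z/\delta)$ maps the strip $\abs{\Im z}\le y_n$ into the disc of radius $\delta$, with $\abs{\Im\zeta(z)}\le(1+o(1))y_n$. Put
\[
  f_n(z)=\int T_n\,\diff P^{(n)}_{\zeta(z)}-\theta(P),\qquad f(x)=\theta(P_{\zeta(x)})-\theta(P).
\]
By property (a), $\abs{f_n-f}\le B(T_n)$ on $\RR$. By property (c), Lemma~\ref{lem:size} applies to $\nu=P^{(n)}_{\zeta(z)}$ with $w=\exp(ns^2y_n^2/2)=e^{L_n}$. Throughout the strip, we obtain
\[
  \abs{f_n(z)}\le Ce^{L_n}\bigl(1+n^{-1/2}e^{L_n}\bigr)\le Cy_n\,e^{\tau_ny_n}.
\]
Lemma~\ref{lem:kink} and property (b) now yield
\[
  \liminf_{n\to\infty}\sqrt{2nL_n}\,B(T_n)\ge\frac{1-\eps}{\sqrt{1+2\eps}}\,\beta\,p\,\sigma.
\]
Let $\eps\downarrow0$ and take the supremum over $P$, using Lemma~\ref{lem:kappa}(i).
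\end{proof}

\section{Attainment of the bound}
\label{sec:upper}

We construct estimators for polynomial mixing rates (Subsection~\ref{ss:poly}) and for stretched exponential ones (Subsection~\ref{ss:stretched}). From here on, all constants and remainder terms are uniform over $\PP$. Both constructions start from a smoothed absolute value.

\begin{lemma}
\label{lem:kernel}
For every $\eps>0$, there is an even, real Schwartz function $K$ with the following properties. Its Fourier transform $\hat K(\omega)=\int e^{\ii\omega s}K(s)\,\diff s$ equals $1$ at zero and vanishes outside $[-1,1]$. The function $R(x)=\int\abs{x+s}K(s)\,\diff s-\abs x$ satisfies $\abs R\le\beta+\eps$ and tends to zero at infinity.
\end{lemma}

\begin{proof}
By \eqref{eq:beta}, symmetrization and a dilation, there is an even entire function $H$ of type $t<1$, real on $\RR$, such that $u=H-\abs{\,\cdot\,}$ satisfies $\abs u\le\beta+\eps/2$ on $\RR$. Fix $t'\in(t,1)$. Let $K_0$ be an even, real Schwartz function with $\hat K_0=1$ on $[-t',t']$ and $\hat K_0=0$ outside $[-1,1]$. Let $\chi$ be the Fourier transform of a smooth, even probability density supported in $[-1,1]$. For $0<\eta<t'-t$, put $\chi_\eta(x)=\chi(\eta x)$ and
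\[
  K=K_0+\tfrac12K_0''*(u\chi_\eta).
\]
Then $K$ is an even, real Schwartz function and $\hat K$ is as required. Further, $K*\abs{\,\cdot\,}$ is the convolution of $K_0$ with
\[
  \abs x+u(x)\chi_\eta(x)=H(x)\chi_\eta(x)+\abs x\{1-\chi_\eta(x)\}.
\]
By the Paley--Wiener theorem, convolution with $K_0$ leaves the first term on the right unchanged. The second term has a second derivative bounded by $C\eta$, so convolution with the even kernel $K_0$ changes it by at most $C\eta$. Hence $\abs{R-u\chi_\eta}\le C\eta$, and we take $\eta$ small. Finally, $\abs{R(x)}\le2\int_{\abs s>\abs x}\abs{sK(s)}\,\diff s$.
\end{proof}

Recall that
\begin{equation}
\label{eq:fourier}
  \abs x=\frac2\pi\int_0^\infty\frac{1-\cos(\omega x)}{\omega^2}\,\diff\omega.
\end{equation}
With $\psi(\omega)=\E[\cos\{\omega(X_0-\mu)\}]$ and $0<h\le1$, Fubini's theorem gives
\[
  \theta+h\,\E\bigl[R\{(X_0-\mu)/h\}\bigr]=\frac2\pi\int_0^\infty\frac{1-\hat K(h\omega)\psi(\omega)}{\omega^2}\,\diff\omega,
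\]
and the integrand is bounded by a constant. Our estimators have the form
\begin{equation}
\label{eq:T}
  T_n=\frac2\pi\int_{\omega_0}^\infty\frac{1-\Psi(\omega)}{\omega^2}\,\diff\omega,
\end{equation}
where $\omega_0>0$ and $\Psi$ is a bounded function of $\omega$ and the sample. For every $h\in(0,1]$, which may depend on $P$, we then have
\begin{multline}
\label{eq:bias}
  \abs{\E[T_n]-\theta}\le h\Bigl\{(\beta+\eps)\,\Pr\bigl[\abs{X_0-\mu}\le\sqrt h\bigr]+\sup_{\abs x>h^{-1/2}}\abs{R(x)}\Bigr\}\\
  +C\omega_0+\int_{\omega_0}^\infty\frac{\abs{\Delta(\omega)}}{\omega^2}\,\diff\omega,
\end{multline}
where $\Delta(\omega)=\E[\Psi(\omega)]-\hat K(h\omega)\psi(\omega)$.

We also need a moment inequality of \citet[Theorem~4.1]{sy}. Let $2<q<r\le\infty$. If $(U_i)$ is a centered sequence with mixing coefficients at most $c_0k^{-\gamma}$, where $\gamma>q/\{2(1-q/r)\}$, then
\begin{equation}
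\label{eq:moment}
  \norm{U_1+\cdots+U_m}_q\le C(q,r,\gamma,c_0)\,\sqrt m\,\max_i\norm{U_i}_r.
\end{equation}
Below, $W_m=m^{-1/2}\sum_{i=1}^m(X_i-\mu)$ and $v_m=\E[W_m^2]$.

\subsection{Polynomial mixing rates, finite moments}
\label{ss:poly}

For polynomial rates, Proposition~\ref{prop:lower} is sharp including the constant.

\begin{proposition}
\label{prop:poly}
Let $2<r\le\infty$ and $a_k=c_0k^{-\gamma}$, with $c_0>0$ and $\gamma(1-2/r)>1$. Then
\[
  B_n\sim\frac{\beta\,\kappa}{\sqrt{2\gamma\,n\log n}},\qquad n\to\infty.
\]
\end{proposition}

The estimator removes the nearly Gaussian error of a sample mean by a deconvolution kernel, as in \citet{sc}. Its bandwidth depends on a pilot estimate of $\sigma^2$ obtained by the median-of-blocks device, which is studied under strong mixing by \citet{lt}.

\begin{proof}
Only the upper bound remains to be shown. By \eqref{eq:cov} and \eqref{eq:moment}, there is $d\in(0,1]$ such that, for all $m$,
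\begin{equation}
\label{eq:d}
  \abs{v_m-\sigma^2}\le Cm^{-d},\qquad\E\abs{W_m}^{2+d}\le C.
\end{equation}
Take $\eps\in(0,1/4)$ so small that $\gamma_1=\gamma(1-\eps)-2\eps>1$. Put $M=\lceil n^{\eps/2}\rceil$ and $g=\lceil n^{1-\eps}\rceil$, so that
\begin{equation}
\label{eq:gap}
  M^2a_g\le Cn^{-\gamma_1-\eps}.
\end{equation}
Starting at site $1$, lay out $M$ pilot blocks of length $m'=\floor{\eps n/M}$ and then $M$ main blocks of length $m=\floor{(1-2\eps)n/M}$, leaving $g$ sites between consecutive blocks. For large $n$, they fit in the sample. Let $\bar Y$ be the average of the $N=Mm$ observations in the main blocks.

\emph{The pilot estimate.} Let $l=\floor{\sqrt{m'/2}}$. In a pilot block, let $\Sigma_1,\ldots,\Sigma_{2l}$ be the sums over its first $2l$ stretches of length $l$. Put
\[
  D_j=\frac{(\Sigma_{2j}-\Sigma_{2j-1})^2}{2l},\qquad V=\frac1l\sum_{j=1}^lD_j.
\]
By \eqref{eq:d}, $\E[D_j]=2v_l-v_{2l}=\sigma^2+O(l^{-d})$ and $\E[D_j^{1+d/2}]\le C$. The mixing coefficients of $(D_j)$ are at most $a_k$. Truncating $D_j$ at $l^{1/4}$ and applying \eqref{eq:cov} to the truncated variables, we find $\E\abs{V-\sigma^2}\le Cl^{-d/8}$. Hence there is $\eta>0$ such that $\Pr[\abs{V-\sigma^2}>n^{-\eta}]\le1/4$ for large $n$.

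Let $\hat v$ be a median of the $M$ values of $V$, truncated at $\bar v=\sup_\PP\sigma^2$. Let $J$ be the number of pilot blocks with $\abs{V-\sigma^2}>n^{-\eta}$. By \eqref{eq:cov}, the characteristic function of $J$ is within $CMa_g$ of that of a binomial law with success probability at most $1/4$. By Fourier inversion, the same holds for each point probability. Hoeffding's inequality and \eqref{eq:gap} give
\begin{equation}
\label{eq:pilot}
  \Pr[\abs{\hat v-\sigma^2}>n^{-\eta}]\le\Pr[J\ge M/2]\le e^{-M/8}+CM^2a_g\le Cn^{-\gamma_1-\eps}.
\end{equation}

\emph{The estimator.} For $0\le v\le\bar v$, put
\[
  h_v=\sqrt{\frac{v+\eps}{2\gamma_1N\log n}},\qquad w_v(\omega)=\hat K(h_v\omega)\exp\Bigl(\frac{v\omega^2}{2N}\Bigr).
\]
Define $T_n$ by \eqref{eq:T}, with $\omega_0=n^{-\gamma_1/2}$ and
\[
  \Psi(\omega)=w_{\hat v}(\omega)\cos\{\omega(\bar Y-X_1)\}.
\]
The function $\bar w(\omega)=1+\sup_v\abs{w_v(\omega)}$ is at most $C$ for $\omega\le\sqrt n$. Because of the support of $\hat K$, it is at most $Cn^{\gamma_1}$ everywhere.

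\emph{Its bias.} We apply \eqref{eq:bias} with $h=h_{\sigma^2}$. Note that $\Delta(\omega)=0$ for $\omega>\Omega$, where $\Omega=1/h_0\le C\sqrt{n\log n}$. For $0\le\omega\le\Omega$, put
\[
  \varphi(\omega)=\bigl(\E\bigl[\exp(\ii\omega W_m/\sqrt{MN})\bigr]\bigr)^M.
\]
As $\omega^2/(MN)\le CM^{-1}\log n$, Taylor's formula and \eqref{eq:d} show that, for some $\eta'\in(0,\eta]$,
\begin{equation}
\label{eq:phi}
  \varphi(\omega)=\exp\Bigl[-\frac{\omega^2}{2N}\bigl\{\sigma^2+O(n^{-\eta'})\bigr\}\Bigr].
\end{equation}
Both $\hat v$ and $X_1$ are functions of the pilot blocks. Splitting off the main blocks one at a time by \eqref{eq:cov}, we get
\[
  \E[\Psi(\omega)]=\Re\E\bigl[w_{\hat v}(\omega)\,\varphi(\omega)\,e^{\ii\omega(\mu-X_1)}\bigr]+O\bigl(Ma_g\bar w(\omega)\bigr).
\]
The map $x\mapsto\hat K(\sqrt x)$ is Lipschitz on $[0,\infty)$, since $\hat K$ is smooth and even. On the event $\abs{\hat v-\sigma^2}\le n^{-\eta}$, equation \eqref{eq:phi} therefore implies
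\[
  w_{\hat v}(\omega)\,\varphi(\omega)=\hat K(h\omega)+O(n^{-1-\eta'}\omega^2).
\]
In view of \eqref{eq:gap} and \eqref{eq:pilot}, it follows that
\[
  \abs{\Delta(\omega)}\le Cn^{-\gamma_1-\eps}\,\bar w(\omega)+Cn^{-1-\eta'}\omega^2.
\]
Split the integral in \eqref{eq:bias} at $\sqrt n$. The last two terms of \eqref{eq:bias} are then seen to be at most
\[
  C\bigl(n^{-\gamma_1/2}+n^{-1/2-\eps}+n^{-1-\eta'}\Omega\bigr)=o\bigl((n\log n)^{-1/2}\bigr).
\]
Applying Lemma~\ref{lem:kappa}(ii) to the first term, we conclude that
\[
  \limsup_{n\to\infty}\sqrt{2\gamma_1N\log n}\;B(T_n)\le(\beta+\eps)(\kappa+\sqrt\eps).
\]
Since $N\sim(1-2\eps)n$ and $\eps$ can be arbitrarily small, the proof is complete.
\end{proof}

When $B_n$ is compared with the worst-case bias of $\hat\theta_n$, the constant $\kappa$ cancels. The ratio depends neither on $r$ nor on $c_0$.

\begin{corollary}
\label{cor:ratio}
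Under the conditions of Proposition~\ref{prop:poly}, we have $\sqrt n\,B(\hat\theta_n)\to\sqrt{2/\pi}\,\kappa$, and thus
\[
  \frac{B_n}{B(\hat\theta_n)}\sim\frac\beta2\sqrt{\frac{\pi}{\gamma\log n}},\qquad n\to\infty.
\]
\end{corollary}

\begin{proof}
The lower bound on $B(\hat\theta_n)$ follows from \eqref{eq:plugin}. For the upper bound, fix $\delta\in(0,1)$, and put $D=\bar X_n-\mu$ and $s(x)=\sign(\mu-x)\,\ind\{\abs{x-\mu}>\delta\}$. For all real $x$,
\[
  \bigl\lvert\abs{x-\bar X_n}-\abs{x-\mu}-D\,s(x)\bigr\rvert\le\abs D\,\ind\{\abs{x-\mu}\le\delta\}+2D^2/\delta.
\]
Average over $x=X_1,\ldots,X_n$ and take expectations. We have $\E[D]=0$, and the variances of $D$ and of the sample averages of $s$ and of the indicator are $O(1/n)$. Hence
\[
  \abs{\E[\hat\theta_n]-\theta}\le\E\abs D\;\Pr[\abs{X_0-\mu}\le\delta]+C/(n\delta).
\]
By \eqref{eq:cov} and \eqref{eq:phi}, the characteristic function of $\sqrt N(\bar Y-\mu)$ at a fixed point $t$ is $e^{-t^2\sigma^2/2}+o(1)$. Equation~\eqref{eq:fourier} and dominated convergence give $\sqrt N\,\E\abs{\bar Y-\mu}=\sqrt{2/\pi}\,\sigma+o(1)$. The sum of the other $n-N$ observations has variance at most $C(n-N)$, with $C$ free of $\eps$. Therefore $\sqrt n\,\E\abs D\le\sqrt{2/\pi}\,\sigma+C\sqrt\eps+o(1)$. Let $n\to\infty$, then let $\eps$ and $\delta$ tend to zero, and use Lemma~\ref{lem:kappa}(ii).
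\end{proof}

\subsection{Stretched exponential mixing rates, bounded observations}
\label{ss:stretched}

With faster mixing, every exponent between $-1/2$ and $-1$ occurs.

\begin{proposition}
\label{prop:stretched}
Let $r=\infty$ and $a_k=c_0\exp(-\gamma k^\rho)$, with $c_0,\gamma>0$ and $0<\rho<1$. Then
\[
  0<\liminf_{n\to\infty}n^{(1+\rho)/2}B_n\le\limsup_{n\to\infty}n^{(1+\rho)/2}B_n<\infty.
\]
\end{proposition}

Instead of using a Gaussian approximation, we now multiply nearly unbiased estimators of $e^{\ii\lambda\mu}$ computed from many short blocks. The blocks are arranged as in a Cantor set, an idea taken from \citet{mpr}.

\begin{proof}
The lower bound is contained in Proposition~\ref{prop:lower}. For the upper bound, put $m=\floor{n^{(1-\rho)/5}}$. Call a quantity \emph{negligible} if it is $O(n^{-t})$ for every $t>0$.

\emph{One block.} Let $l=\floor{m^{1/4}}$, and put
\[
  U_i=\sum_{\abs k<l}\Bigl(1-\frac{\abs k}m\Bigr)X_i\,(X_{i+\abs k}-X_{i+l}),\qquad\tilde v=\frac1{m-l}\sum_{i=1}^{m-l}U_i.
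\]
By \eqref{eq:cov}, $\E[\tilde v]-v_m=O(ma_l)$ is negligible. We have $\abs{U_i}\le4l$. Along each residue class modulo $2l$, the sequence $(U_i)$ has mixing coefficients at most $a_k$. Applying \eqref{eq:moment} to each class gives, for every $q>2$,
\[
  \norm{\tilde v-\E[\tilde v]}_q\le C_q\,l^{3/2}m^{-1/2}\le C_q\,m^{-1/8}.
\]
Let $\hat v$ be $\tilde v$ truncated to $[-C_0,C_0]$, where the constant $C_0$ exceeds $1+\abs{\E[\tilde v]}$ for all $P$ and $n$. The truncation changes the mean by at most $\E\abs{\tilde v-\E[\tilde v]}^q$, so that $\E[\hat v]-v_m$ is negligible too.

Fix an integer $q>25/(1-\rho)$ and let $t=\floor{m/q}$. For $0\le\lambda\le1/m$, define
\[
  Z(\lambda)=1+\ii\lambda\bar X_m-\frac{\lambda^2}2\Bigl(\bar X_m^2-\frac{\hat v}m\Bigr)+\sum_{k=3}^q\frac{(\ii\lambda)^k}{k!}X_tX_{2t}\cdots X_{kt}.
\]
Up to a negligible error, $\E[Z(\lambda)]$ is the Taylor polynomial of degree $q$ of $e^{\ii\lambda\mu}$. Moreover, $\abs{1+\ii x-x^2/2}^2=1+x^4/4$ for real $x$, and $\lambda^3\le\lambda^2/m$. For large $n$, we thus have
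\begin{equation}
\label{eq:leaf}
  \bigl\lvert\E[Z(\lambda)]-e^{\ii\lambda\mu}\bigr\rvert\le n^{-4},\qquad\abs{Z(\lambda)}\le\exp(C\lambda^2/m).
\end{equation}

\emph{Many blocks.} Let $M=2^J$ satisfy $n/16<Mm\le n/8$. Define $c_1$ by $c_1\sum_{j\ge0}2^{j-j/\rho}=1/4$, and put $g_j=\floor{c_1n2^{-j/\rho}}+m$. A cluster of depth $J$ is a block of length $m$. For $0\le j<J$, a cluster of depth $j$ consists of two clusters of depth $j+1$ with $g_j$ sites between them. The cluster of depth $0$ contains $M$ blocks and spans at most $2Mm+n/4\le n/2$ sites. Place it at the end of the sample, so that its distance to site $1$ is at least $g_0$.

Let $h=c_2^{-1}n^{-(1+\rho)/2}$, with $c_2>0$ to be chosen, and let $0\le\omega\le1/h$. For large $n$, the choice of $m$ ensures that $\omega/M\le1/m$. Compute $Z(\omega/M)$ from each block, and let $\Pi_j(\omega)$ be the product over a cluster of depth $j$. By stationarity, $e_j=\E[\Pi_j(\omega)]$ is the same for all such clusters. By \eqref{eq:leaf} and the definition of $g_j$,
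\[
  \abs{\Pi_j(\omega)}\le\exp\bigl(Cc_2^2\,2^{-j}n^\rho\bigr),\qquad
  a_{g_j}\le c_0\exp\bigl\{-\tfrac\gamma2\bigl(c_1^\rho\,2^{-j}n^\rho+m^\rho\bigr)\bigr\},
\]
with $C$ free of $c_2$. Choose $c_2$ such that $Cc_2^2\le\gamma c_1^\rho/2$. Then \eqref{eq:cov} gives, for large $n$,
\[
  \abs{e_j-e_{j+1}^2}\le n^{-4},\qquad
  \bigl\lvert\E[\Pi_0(\omega)e^{-\ii\omega X_1}]-e_0\,\E[e^{-\ii\omega X_1}]\bigr\rvert\le n^{-4}.
\]
The errors $\delta_j=\abs{e_j-\exp(\ii2^{-j}\omega\mu)}$ satisfy $\delta_J\le n^{-4}$ and $\delta_j\le2\delta_{j+1}+\delta_{j+1}^2+n^{-4}$. By downward induction, $\delta_j\le4^{J-j}n^{-4}$, and so $\delta_0\le n^{-2}$.

Define $T_n$ by \eqref{eq:T}, with $\omega_0=1/n$ and $\Psi(\omega)=\hat K(h\omega)\Re\{\Pi_0(\omega)e^{-\ii\omega X_1}\}$, which is read as zero for $\omega>1/h$. Then $\abs{\Delta(\omega)}\le Cn^{-2}$, and \eqref{eq:bias} yields $B(T_n)\le C(h+1/n)\le Cn^{-(1+\rho)/2}$.
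\end{proof}

\begin{remark}
If $r=\infty$ and $a_k=c_0e^{-\gamma k}$ with $c_0,\gamma>0$, then $B_n=n^{-1+o(1)}$. Indeed, this class is contained in the one of Proposition~\ref{prop:stretched} for every $\rho<1$, and it contains the independent sequences behind \eqref{eq:iid}. The exact order in this case is not determined here, and neither is the constant in Proposition~\ref{prop:stretched}.
\end{remark}

\begin{remark}
The results concern the worst case over $\PP$. Each series at which the bias is evaluated in Section~\ref{sec:lower} takes finitely many values and mixes at least geometrically fast, so the obstacle is that the range of the dependence is unknown. The estimators of Section~\ref{sec:upper} serve to establish sharpness. Their variance may be very large, and they are not proposed for practical use.
\end{remark}

\end{document}
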